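# Counting Zeros: A Simpler Proof of Distributed Noise Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Dwork, Kenthapadi, McSherry, Mironov, and Naor: given verifiable secret sharing and secure multiplication, $n$ participants, fewer than a third of them malicious, can efficiently generate shares of Binomial and of exponentially distributed noise, up to a small statistical error.

The new part is the central step, a shallow circuit producing many biased coins from an amortized two unbiased bits each. Our circuit uses the number of zeros between consecutive ones of its input to select a binary digit of the bias. It is explicit, has logarithmic depth, and allows each coin its own bias. It replaces all three circuits of the original paper and needs no speculative copies, random matrices, or expanders. The other steps are assembled from known ideas and proved in full.

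## 1 Introduction

A sum over the rows of a database can be released privately once suitable noise has been added [9]. Dwork et al. [7] showed that the owners of the rows can do this without a trusted curator. For a predicate $f$, their protocol has the following form.

**Structure of the ODO Protocol [7]**

1. **Share:** Each participant verifiably shares the value $x$ of $f$ on her row.
2. **Verify:** The participants check that $x^2-x=0$ for each such value.
3. **Generate Noise:** They produce shares of a noise value that none of them knows.
4. **Sum and Reconstruct:** They add the noise to the verified values and open the total.

The work lies in Step 3. The results on this step are announced in the abstract of [7] and developed in its Sections 3 and 4, without a single numbered statement. We collect them below. The model is that of [7] and is recalled in Section 2. For $\kappa>0$ put
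$$N(c,\kappa)=\lceil 2c+2\sqrt{c\kappa}+2\kappa\rceil .$$

**Main Theorem.** *Let at most $t=\lfloor (n-1)/3\rfloor$ of $n$ participants be corrupted, adaptively and maliciously. Assume non-malleable verifiable secret sharing and secure multiplication over $\mathrm{GF}(q)$, for a prime $q>\max(n,8)$.*

**(a) Binomial noise.** *The participants can generate $c$ independent unbiased bits in shares, and hence their sum, in a constant number of rounds. They use fewer than $3c+n$ sharings, together with $2c$ multiplications and $2c$ reconstructions. The protocol fails, publicly, with probability at most $2^{-c}$, and is otherwise exact.*

**(b) Biased coins.** *Let $p_1,\dots,p_c\in[0,1)$ have $d$ binary digits each, and let $N\ge\max(c,2)$. An explicit Boolean circuit of depth $O(\log(Nd))$ and size $O(N\log^2N+cd)$ turns $N$ unbiased bits into $c$ independent coins with these biases, up to statistical distance $\Pr[\mathrm{Bin}(N,\frac12)<c]$. This is at most $e^{-\kappa}$ when $N\ge N(c,\kappa)$.*

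**(c) Exponential noise.** *Let $R,\kappa>0$, let $m,k,d$ be positive integers, and put $c=2mk$ and $N=N(c,\kappa)$. The participants can generate in shares $m$ independent integers with $\Pr[z]\propto e^{-|z|/R}$, reduced modulo $q$, with statistical error at most*
$$\Delta=2m\,e^{-2^k/R}+c\,2^{-d}+2e^{-\kappa}.$$
*They use $O(N+n)$ sharings and reconstructions, $O(N\log^2N+cd)$ multiplications, and $O(\log(Nd))$ rounds.*

Thus an unbiased coin costs a constant number of sharings once $c=\Omega(n)$, and a biased coin costs $2+o(1)$ unbiased bits when $\kappa=o(c)$.

The difficult part is (b). In [7] a coin reads random bits until one disagrees with the expansion of its bias. Where a coin stops therefore depends on where it started. To run in parallel, every subcircuit is built in $d$ copies, one for each possible starting state. Two further circuits allow unequal biases and lower the depth, at the price of more input bits. One rests on random inner products, the other on expanders and a linear independence theorem.

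The closest later work is that of Champion, shelat, and Ullman [3]. They run a sequential sampler for a common bias, using specially designed oblivious stacks to step through the bias and collect the coins. They need only $O(\log d)$ gates per coin, which improves on [7] and which we do not match. Other secure samplers, with different trade-offs, are given and compared in [11, 12, 13].

Our observation is that the starting state disappears if every coin stops at the next 1, whatever its bias. It then suffices to bring the ones next to each other. The distance that a 1 must travel is the number of zeros before it, and these same numbers determine all the coins.

The ingredients are known. Stopping at the first 1 is a folklore way to flip a single coin [20], in the spirit of Knuth and Yao [19]. The routing network is the compaction network described by Goodrich [14], and the prefix counts are computed as in [15]. Our contribution is their combination into a proof of (b), which we have not seen elsewhere.

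We claim no novelty for the other steps. For (a) we combine Vandermonde extraction [6] (see also [4]) with the square-root method of [5], which avoids the extractor for bit-fixing sources used in [7]. For (c) we reprove the observation of [7] that a geometric variable has independent binary digits, and we subtract two such variables as in [17].

Section 2 gives the model and the privacy calculations. Section 3 proves (a), and Section 4 proves (b) and (c). The new argument is in Section 4.3 and can be read on its own. Section 5 has two extensions.

## 2 Cryptographic and Other Tools

**Model of Computation.** As in [7], the network is synchronous, the channels are secure, and the standard operations on shared values (see [2]) are treated as ideal primitives. A participant may *share* an element of $\mathrm{GF}(q)$. Shared values may be *multiplied* or *reconstructed*, and their public affine combinations are free. A round is one parallel batch of operations. Any sharing inside a multiplication is charged to that multiplication.

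The adversary learns the reconstructed values and the values dealt by the participants it corrupts, and nothing else. In particular, faulty dealers fix their values without knowing those of the dealers who are still honest. A dealer whose sharing is rejected is deemed to have shared 0.

A protocol *generates a distribution in shares*, with error $\Delta$, if its execution is within statistical distance $\Delta$ of an ideal one. In the ideal execution a trusted party draws and shares the values, and the adversary's view of their generation, including later corruptions, is simulated without them.

Circuits have fan-in two and unrestricted fan-out. On shared bits, AND is a multiplication and NOT is $x\mapsto 1-x$. Size and depth therefore bound the numbers of multiplications and rounds, up to a constant factor.

Beyond these primitives, the only result we use without proof is Hoeffding's inequality [16]: if $B\sim\mathrm{Bin}(N,\frac12)$ and $u\ge0$, then each of $\Pr[B\ge N/2+u]$ and $\Pr[B\le N/2-u]$ is at most $e^{-2u^2/N}$.

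A mechanism is *$(\epsilon,\delta)$-private* if its output laws $P,P'$ on any two databases differing in one row satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for every event $S$. This is the $\delta$-approximate $\epsilon$-indistinguishability of [7]. The rest of this section explains why the noise gives privacy. It is not needed to prove the Main Theorem.

### 2.1 Math for Binomials and Exponentials

Changing one row moves the sum by at most 1. Noise with $\Pr[z]\propto e^{-|z|/R}$ therefore gives $(1/R,0)$-privacy.

Noise $B\sim \mathrm{Bin}(c,\frac12)$ gives $(\epsilon,\delta)$-privacy when $\epsilon,\delta\in(0,1]$ and $c\ge32\ln(2/\delta)/\epsilon^2$. Indeed $\epsilon c\ge8$, so for $|y-c/2|\le\epsilon c/8$,
$$\frac{\Pr[B=y]}{\Pr[B=y+1]}=\frac{y+1}{c-y}\le\frac{1+\epsilon/2}{1-\epsilon/4}\le1+\epsilon\le e^\epsilon .$$
By symmetry the same bound holds for $\Pr[B=y]/\Pr[B=y-1]$. The other values of $y$ have total probability at most $2e^{-\epsilon^2c/32}\le\delta$. The mean $c/2$ can be subtracted in public.

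With ideal noise, the adversary's view of the ODO protocol depends on the row of a participant it never corrupts only through the noisy sum modulo $q$. These guarantees therefore apply to that row. Generating the noise with error $\Delta$ adds at most $(1+e^\epsilon)\Delta$ to $\delta$.

### 2.2 Adaptive Query Sequences

For completeness we also prove Theorem 1 of [7], for arbitrary events. The argument rearranges the standard one [8], [10, Appendix B]. The sharper additive term that it yields also appears in [18].

**Theorem 1.** *A sequence of $T$ adaptively chosen $(\epsilon,\delta)$-private mechanisms, each using fresh randomness, is $(\epsilon T,\delta T)$-private.*

*Proof.* We may assume $\delta\le1$. Fix the two databases and the questioner's coins. After a history $h$, let $P(x|h)$ and $P'(x|h)$ be the probabilities of the next response $x$, and put
$$\mu(x|h)=\min\{P(x|h),\,e^\epsilon P'(x|h)\}.$$
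Privacy, applied to the set where $P>e^\epsilon P'$, gives $\sum_x\mu(x|h)\ge1-\delta$. Multiplying along a transcript defines a measure $\mu$ of total mass at least $(1-\delta)^T$, with $\mu\le P$ and $\mu\le e^{\epsilon T}P'$. Hence
$$P(S)=\mu(S)+(P-\mu)(S)\le e^{\epsilon T}P'(S)+1-(1-\delta)^T\le e^{\epsilon T}P'(S)+\delta T .$$
For continuous responses, use densities with respect to $P(\cdot|h)+P'(\cdot|h)$. □

## 3 Generating Gaussian Noise

As in [7], the Binomial distribution stands in for the Gaussian. The participants produce uniform field elements and reveal everything about them except their signs.

1. Participant $i$ shares a uniform $x_i\in\mathrm{GF}(q)$. All form shares of $r_j=\sum_{i=1}^n i^{\,j-1}x_i$ for $1\le j\le n-t$. They run $\lceil 2c/(n-t)\rceil$ copies in parallel and keep $2c$ of the results, which we call $r_1,\dots,r_{2c}$.
2. They compute and reconstruct every $r_j^2$. If fewer than $c$ squares are nonzero, the protocol fails.
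3. For each of the first $c$ nonzero squares, they take its public root $\rho_j\in\{1,\dots,\frac{q-1}2\}$ and form shares of the bit $(1+r_j/\rho_j)/2$.

*Proof of (a).* Any $n-t$ columns of the matrix $(i^{\,j-1})$ form an invertible Vandermonde matrix. So if the contributions of at most $t$ participants are fixed, and the rest are independent and uniform, then the vector $r$ is uniform.

Condition on the adversary's view at the end of Step 1. The contributions of the participants who are still honest are independent and uniform, so $r$ is uniform. It remains uniform if we fix further contributions, up to $t$ participants in all. Thus $r$ and any such further contributions are jointly uniform. Each later corruption therefore reveals fresh uniform values, even given $r$, and can be simulated without $r$.

Given all the squares, the nonzero $r_j$ are independent and uniform in $\{\pm\rho_j\}$. The output bits are thus unbiased, independent of each other, and independent of the view.

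Failure requires at least $c$ zeros among the $r_j$, which has probability at most $\binom{2c}{c}q^{-c}\le(4/q)^c\le2^{-c}$. Since $n-t>2n/3$, the number of sharings is $n\lceil 2c/(n-t)\rceil<3c+n$. □

## 4 Generating Exponential Noise

We first reduce exponential noise to biased coins, and then construct the coins.

### 4.1 Geometric Noise: The Details

Let $\alpha=e^{-1/R}$. Let $X$ and $Y$ be independent, each taking the value $x\ge0$ with probability $(1-\alpha)\alpha^x$. Their difference has the required law:
$$\Pr[X-Y=z]=(1-\alpha)^2\sum_{y\ge0}\alpha^{2y+|z|}\ \propto\ \alpha^{|z|}.$$
(Giving $X$ a random sign, as suggested in [7], would put twice the proper relative weight on 0.)

Conditioned on $X<2^k$, the value $x=\sum_{i<k}x_i2^i$ has probability proportional to
$$\alpha^x=\prod_{i<k}\big(\alpha^{2^i}\big)^{x_i}.$$
Its binary digits are therefore independent, and digit $i$ equals 1 with probability $1/(1+e^{2^i/R})$.

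### 4.2 Implementation with Finite Resources

*Proof of (c), given (b).* We need $2m$ geometric variables. Conditioning them all to be below $2^k$ costs statistical distance at most $2m\,\alpha^{2^k}$ and leaves $c=2mk$ independent coins. Rounding their biases down to $d$ digits costs at most $c2^{-d}$.

Generate $N=N(c,\kappa)$ unbiased bits by (a), which fails with probability at most $2^{-N}\le e^{-\kappa}$. Evaluate the circuit of (b) on them in shares, opening nothing. This adds error at most $e^{-\kappa}$. Each $X-Y$ is a public linear combination of the coins, so it is free. The errors sum to at most $\Delta$, and the costs are those of (a) and (b). □

### 4.3 A Circuit for Many Biased Coins

*Proof of (b).* Write $p_j=\sum_{g\ge0}p_j[g]\,2^{-(g+1)}$ in binary, with $p_j[g]=0$ for $g\ge d$. Regard the input $b_1,\dots,b_N$ as the beginning of an infinite sequence of unbiased bits. Let $Z_j$ be the number of zeros before the $j$th one, with $Z_0=0$, and define
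$$\mathrm{coin}_j=p_j[\,Z_j-Z_{j-1}\,].\tag{1}$$
The gaps $Z_j-Z_{j-1}$ are independent, and each equals $g$ with probability $2^{-(g+1)}$. So these coins are independent, and $\Pr[\mathrm{coin}_j=1]=p_j$.

The circuit evaluates (1) on a row of $N$ cells, with numbers of $w=\lceil\log_2(N+1)\rceil$ bits.

1. **Count.** Compute the number $z_i$ of zeros among $b_1,\dots,b_i$. If $b_i=1$, place in cell $i$ a token labelled $z_i$.
2. **Shift.** For $h=0,\dots,w-1$ in turn, take all tokens whose label has a 1 in the $2^h$ place and move them simultaneously $2^h$ cells to the left.
3. **Look up.** For each $j\le c$, subtract the label in cell $j-1$ from the label in cell $j$, and output that digit of $p_j$. Cell 0 and empty cells count as 0, and subtraction is modulo $2^w$.

*Correctness.* The $j$th token has label $Z_j$ and starts in cell $j+Z_j$. After $h$ rounds it has moved $Z_j\bmod 2^h$ cells, so it is in cell
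$$j+2^h\lfloor Z_j/2^h\rfloor .\tag{2}$$
Since $Z_j$ is nondecreasing, (2) is strictly increasing in $j$, and tokens never collide. For $h=w$, (2) equals $j$. Output $j$ therefore agrees with (1) whenever the input has at least $j$ ones. In particular, all $c$ outputs agree with (1) except with probability at most $\Pr[\mathrm{Bin}(N,\frac12)<c]$.

If $N\ge N(c,\kappa)$, then $x=N-2c$ satisfies $x(x-2\kappa)\ge4c\kappa$, that is, $x^2\ge2\kappa N$. Hoeffding's inequality bounds the error by $e^{-x^2/(2N)}\le e^{-\kappa}$.

*Cost.* To count, start from $z_i=1-b_i$. For $h=0,\dots,w-1$, simultaneously add $z_{i-2^h}$ to $z_i$ for all $i>2^h$. Each round doubles the window being counted. With ripple-carry adders this takes $O(Nw^2)$ gates. Bit $a$ of round $h$ waits only for bit $a$ of two numbers from round $h-1$ and for the carry from bit $a-1$. It is thus ready at depth $O(h+a+1)$, which is $O(w)$.

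In a shifting round, cell $i$ keeps its token, takes the token of cell $i+2^h$, or becomes empty. The choice depends on two occupancy flags and two label bits. This takes $O(w)$ gates per cell and constant depth, for a total of $O(Nw^2)$ gates and depth $O(w)$.

A lookup consists of a subtraction, a test for $g\ge d$, and a $d$-way multiplexer. It has size $O(w+d)$ and depth $O(w+\log d)$. The whole circuit therefore has size $O(Nw^2+cd)$ and depth $O(w+\log d)$. □

For example, the input $0011010001$ has labels $2,2,3,6$ and gaps $2,0,1,3$. The coins are $p_1[2],\,p_2[0],\,p_3[1],\,p_4[3]$.

The first circuit of [7] also reports how many of its outputs are valid. Ours does so too: with $c=N$, that number is $N-z_N$.

### 4.4 Blocks Give Better Bounds

Running the circuit on short blocks makes the depth independent of the number of coins.

**Corollary 1.** *For integers $2\le d\le s\le c$, an explicit circuit of depth $O(\log s)$ and size $O(c(d+\log^2s))$ produces $c$ independent coins with given $d$-digit biases from at most $(2+10\sqrt{d/s})\,c$ unbiased bits, up to statistical distance $c2^{-d}$.*

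*Proof.* Split the coins into $\lceil c/s\rceil\le 2c/s$ blocks of at most $s$ coins, and apply (b) to each with $\kappa=d$. A block of $c'$ coins uses $N(c',d)\le2c'+5\sqrt{sd}\le7s$ bits and has error at most $e^{-d}$. Add the inputs, sizes, and errors over the blocks. □

The error $c2^{-d}$ is the amount already allowed for rounding the biases. The table compares the constructions, omitting constant factors in depth and size.

| Construction | Biases | Input bits | Depth | Size |
|---|---|---|---|---|
| [7], §4.3 | equal | about $2c$ | $\log^2(cd)$ | $cd(d+\log c)\log c$ |
| [7], §4.4, inner products | any | $O(c)$ | $\log(c+d)$ | $c^2d$ |
| [7], §4.4, expanders | any | $2c\log(c+d)$ | $\log(c+d)$ | $cd\log(c+d)$ |
| Part (b), $1\le\kappa\le c$ | any | $2c+O(\sqrt{c\kappa})$ | $\log(c+d)$ | $c(d+\log^2c)$ |
| Corollary 1, $s=d\le c$ | any | $O(c)$ | $\log d$ | $cd$ |
| Corollary 1, $s=d^2\le c$ | any | $(2+10/\sqrt d)\,c$ | $\log d$ | $cd$ |

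Part (b) alone meets the bounds of the first three rows when $d\ge\log_2c$, which is the range in which the rounding bound $c2^{-d}$ is at most 1. The inner-product circuit is announced in [7] with depth $\Theta(\log d)$, although the analysis there gives the logarithm of the input length. Corollary 1 attains the announced depth for $c\ge d$, and part (b) attains it for $c<d$.

## 5 Generalizations

### 5.1 When the Biases Are Secret

The digits of $p_j$ enter only as the data inputs of a multiplexer. They may therefore be held in shares, with the same bounds, provided they are independent of the unbiased input bits.

### 5.2 Removing the Additive Term

Section 4.2 of [7] sketches a way to obtain $\delta=0$ with finite precision. We obtain it by mixing with the uniform distribution, as in Balcer and Vadhan [1].

Take $m=1$ and $\epsilon=1/R$, and repeat the protocol of Section 3 whenever it fails. The noise is then exactly independent of the adversary's view of its generation. Its law $\nu$ on $\mathrm{GF}(q)$ satisfies
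$$\nu(y)\le e^\epsilon\nu(y\pm1)+(1+e^\epsilon)\Delta .$$

Add $\beta r$ to the noise, where $\beta$ is the product of $\ell$ fresh unbiased shared bits and $r$ is a fresh, unopened element from Step 1 of Section 3. With $\gamma=2^{-\ell}$, the new law is $\tilde\nu=(1-\gamma)\nu+\gamma/q$, and
$$\tilde\nu(y)-e^\epsilon\tilde\nu(y\pm1)\le(1+e^\epsilon)\Delta-(e^\epsilon-1)\gamma/q .$$
Choose $k,d,\kappa$ large enough that the right side is at most 0. The protocol is then $(\epsilon,0)$-private, and its answer has been changed with probability at most $\gamma$.

## 6 Summary of Results

We have proved the noise generation results of [7] from the same cryptographic primitives and Hoeffding's inequality. The Binomial protocol and the reduction from exponential noise to biased coins follow known lines. The simplification is in the coins: formula (1) gives their distribution, formula (2) shows that a fixed shifting network computes them, and this one circuit does the work of the three in [7].
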